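\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Pa}{\overline{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Geometric Active Exploration One Step at a Time:\\
a Short Proof of the Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to show that abstraction helps an agent explore? De Santi et al.\ (2024) bound the regret of Geometric Active Exploration (GAE) by solving a perturbed Frank-Wolfe recursion over episodes. We give a short proof with no recursion to solve. Convexity bounds the regret of any trajectory by a sum over time steps, which splits into two elementary sums and a term controlled by one martingale. The only probabilistic inequality we import is that of Azuma and Hoeffding. The bound has explicit constants and a better dependence on the compression factor and the numbers of states and actions. It also repairs a gap: the original analysis ignores the time the Markov chain takes to mix. We show that this cost cannot be removed, and that it affects only a lower-order term.
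\end{abstract}

\section{Introduction}

In Active Exploration (AE), an agent estimates a noisy function on the states of a controlled Markov process, and can take a measurement only where it currently stands \citep{tl19}. When the function and the dynamics share symmetries, one measurement informs a whole class of states. The GAE algorithm of \citet{gae} exploits this by planning over classes. Their main theorem bounds its regret after $n$ steps, with high probability, by
\begin{equation}\label{eq:target}
\widetilde{\mathcal O}\big(G\,n^{-1/3}\big),\qquad
G:=\frac{\Phi^{1/2}S^{1/2}A\,F_{\max}\,\sigma_{\max}}{\eta^{5/2}} .
\end{equation}
Here $S$ and $A$ count states and actions, $\Phi S$ counts classes, $F_{\max}$ and $\sigma_{\max}$ bound the observations and their standard deviations, and $\eta$ is a smoothing parameter.

The original proof follows the optimization error from one episode to the next. It needs a Hessian bound, a union bound over policies, an auxiliary sequence to solve the recursion, a separate analysis of the early episodes, and a summation lemma from earlier work. This leads us to ask:
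\begin{center}
\emph{Can the regret of GAE be read directly off its trajectory?}
\end{center}
It can, and none of those five ingredients is needed. Our contributions are:
\begin{itemize}
\item A short, self-contained proof of the regret guarantee and of the resulting sample complexity, for the same schedule and under the same assumptions (Sec.~\ref{sec:regret}).
\item A two-state example showing that \eqref{eq:target} cannot hold for all $n$ with a constant independent of the dynamics (Sec.~\ref{sec:mixing}). We prove both remaining readings: for all $n$ with a constant depending on the dynamics, and with a universal constant beyond an explicit threshold.
\end{itemize}
The individual tools are known, and we credit them in Section~\ref{sec:related}.

\section{Background and Notation}

We write $x^+:=\max\{1,x\}$, $\one$ for the all-ones vector, and $e_i$ for the $i$-th basis vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

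\mypar{Markovian Processes and Observations}
The process has a set $\Ss$ of $S$ states, a set $\As$ of $A$ actions, and a known kernel $P$. It starts at an arbitrary $s_0$. At step $t\ge1$ the agent picks an action $a$, moves to $s_t\sim P(\cdot\mid s_{t-1},a)$, and receives a fresh sample from an unknown distribution attached to $s_t$. Samples lie in $[0,F_{\max}]$ and have variance at most $\sigma_{\max}^2$.

\mypar{MDP Homomorphisms}
A homomorphism \citep{rb01} consists of surjections $\psi:\Ss\to\overline\Ss$ and $\phi_s:\As\to\overline\As$ and a kernel $\Pa$ such that
\begin{equation}\label{eq:hom}
\Pa\big(i\mid\psi(s),\phi_s(a)\big)=\sum_{s'\in\psi^{-1}(i)}P(s'\mid s,a)
\qquad\text{for all } i,s,a.
\end{equation}
We call the abstract states $i\in\overline\Ss$ \emph{classes}. There are $m$ of them, and $\Phi:=m/S$ is the compression factor. All states of class $i$ have the same observation distribution, with standard deviation $\sigma_i$.

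\mypar{Policy Lifting}
A stationary abstract policy $\pi$ induces a transition matrix $\Pa_\pi$ on classes. Its \emph{lift} draws $\overline a\sim\pi(\cdot\mid\psi(s))$ and plays a uniform element of $\phi_s^{-1}(\overline a)$. Put $i_t:=\psi(s_t)$. By \eqref{eq:hom}, if step $t$ uses the lift of $\pi$, then $i_t$ has law $\Pa_\pi(i_{t-1},\cdot)$ given the past.

\section{Problem Setting}\label{sec:problem}

We keep the two assumptions of \citet{gae} throughout.

\begin{assumption}[Homogeneous Classes]
Every class contains $1/\Phi$ states.
\end{assumption}
\begin{assumption}[Ergodicity]\label{as:erg}
Every stationary policy makes the chain on $\Ss$ irreducible and aperiodic.
\end{assumption}

Each $\Pa_\pi$ is then irreducible, as the image of an irreducible chain. Let $d_\pi$ be its stationary distribution. Let $\Lambda$ be the convex set of distributions $\lambda$ on $\Ss\times\As$ that satisfy the flow equations $\sum_a\lambda(s,a)=\sum_{s',a}P(s\mid s',a)\lambda(s',a)$.

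The class marginals of the elements of $\Lambda$ are exactly the vectors $d_\pi$. Indeed, summing the flow equations over a class and using \eqref{eq:hom} shows that the image of $\lambda$ on $\overline\Ss\times\overline\As$ satisfies the flow equations of $\Pa$. Its marginal is therefore stationary for the policy obtained by conditioning on the class. Conversely, the stationary state-action law of the lift of $\pi$ has class marginal $d_\pi$.

The geometric estimation objective of \citet{gae} depends on $\lambda$ only through its class marginal $p$. With $b:=\eta/\Phi>0$, it is the convex function
\begin{equation}\label{eq:obj}
\Lo(p):=\frac1m\sum_i\frac{\sqrt2\,\sigma_i}{\sqrt{p(i)+b}},
\qquad
-\partial_i\Lo(p)=\sqrt2\,\sigma_i\,w(p(i)),
\qquad
w(x):=\frac1{2m(x+b)^{3/2}} .
\end{equation}
Let $T_t(i)$ count the visits to class $i$ in steps $1,\dots,t$. Put $p_t:=T_t/t$, and let $p_0$ be uniform. If $p^*$ minimizes $\Lo$ among the vectors $d_\pi$, the regret is
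\[
\Rg_n:=\Lo(p_n)-\Lo(p^*).
\]

\section{Geometric Active Exploration (GAE)}\label{sec:alg}

Episode $k$ has length $\tau_k=3k^2-3k+1$, so GAE replans at the cubes $u=0,1,8,27,\dots$. Let $\hat\sigma_u^2(i)$ be the empirical variance of all samples from class $i$ up to time $u$, normalized by $T_u^+(i)$ and equal to zero if there are none. At each cube $u$, GAE does the following.
\begin{enumerate}
\item It forms the optimistic reward
\[
r_u(i):=\big(\sqrt2\,\hat\sigma_u(i)+\alpha_u(i)\big)\,w(p_u(i)),
\qquad
\alpha_u(i):=F_{\max}\sqrt{\frac{2\log(2m(u^+)^2/\delta)}{T_u^+(i)}} .
\]
\item It finds a stationary abstract policy $\pi_u$ that maximizes $\ip{r_u}{d_\pi}$. We write $d_u:=d_{\pi_u}$.
\item It runs the lift of $\pi_u$ until the next cube.
\end{enumerate}
The original analysis equivalently minimizes the cost $-r_u$, and $u^+$ only serves to define the first episode. We read $T_u^+(i)$ as $\max\{1,T_u(i)\}$. The original text also defines it by clipping each state's count before summing over the class. The two agree once every state has been seen, and Apx.~\ref{app:clip} shows that the second convention only adds a term of order $1/n$ to our bound.

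The next lemma makes $r_u$ optimistic (proof in Apx.~\ref{app:alg}). Optimism needs the factor $\sqrt2$ on the left, which the corresponding lemma of \citet{gae} does not provide.

\begin{lemma}[Variance Concentration]\label{lem:var}
Let $\delta\in(0,1)$. With probability at least $1-\delta/2$, we have $\sqrt2\,|\hat\sigma_u(i)-\sigma_i|\le\alpha_u(i)$ for all $u\ge0$ and all classes $i$.
\end{lemma}

\section{Theoretical Analysis}\label{sec:analysis}

The dynamics enter our bound through one number, the norm of the fundamental matrix \citep{ks60}.

\begin{definition}[Mixing Term]
Let $Z_\pi:=(I-\Pa_\pi+\one d_\pi^\top)^{-1}$, and let $H:=\max_\pi\|Z_\pi\|_\infty$, where $\pi$ ranges over stationary abstract policies.
\end{definition}

The inverse exists: a vector $x$ in the kernel satisfies $d_\pi^\top x=0$ and then $\Pa_\pi x=x$, so it is constant and hence zero. The maximum is finite by continuity and compactness, and $H\ge1$ because $Z_\pi\one=\one$. Since $d_\pi^\top Z_\pi=d_\pi^\top$, every vector $v$ satisfies the Poisson equation
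\begin{equation}\label{eq:poisson}
(I-\Pa_\pi)Z_\pi v=v-\ip{v}{d_\pi}\one .
\end{equation}

\subsection{Regret Analysis}\label{sec:regret}

\begin{theorem}[Regret Guarantee]\label{thm:regret}
Let $n\ge2$, $\delta\in(0,1)$ and $\ell:=\log(2mn^2/\delta)$. With probability at least $1-\delta$, GAE satisfies
\begin{equation}\label{eq:main}
\Rg_n\le
\left(\frac{10\,\Phi^{3/2}\sigma_{\max}}{S\,\eta^{5/2}}
+\frac{8\,\Phi^{3/2}F_{\max}\sqrt\ell}{\eta^{3/2}}\right)\frac1{n^{1/3}}
+\frac{5H\,\Phi^{1/2}F_{\max}\,\ell}{S\,\eta^{3/2}}\,\frac1{n^{1/2}} .
\end{equation}
If $\eta\le1$ and $F_{\max},\sigma_{\max}\ge1$, the right side is at most $16H\ell\,Gn^{-1/3}$ for all $n\ge2$, and at most
\[
16\,\ell\,G\,n^{-1/3}\qquad\text{for all } n\ge n_0:=\big(H\eta/(S^{3/2}A)\big)^6 .
\]
\end{theorem}

The conditions on $\eta,F_{\max},\sigma_{\max}$ only serve to merge the sum \eqref{eq:main} into the product $G$, a step the original proof also takes. Some such convention is necessary, since rescaling the observations by $c$ multiplies $\Rg_n$ by $c$ and $G$ by $c^2$. Without it, \eqref{eq:main} is still at most $\ell\,Gn^{-1/3}$ for all large $n$ on any fixed instance with $\sigma_{\max}>0$. If $\sigma_{\max}=0$, the regret is zero.

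The proof has three steps, carried out in Apx.~\ref{app:analysis}. Write $g_t:=-\nabla\Lo(p_t)$.

\mypar{Step 1} By convexity, $n\Rg_n\le\sum_t\big(\ip{g_t}{p^*}-g_t(i_t)\big)$ on every trajectory.

\mypar{Step 2} By \eqref{eq:poisson}, the total reward collected falls short of the total reward planned by at most a martingale plus one boundary term per episode. This costs $\widetilde{\mathcal O}(\sqrt n)$.

\mypar{Step 3} The data used at step $t$ are at most $3t^{2/3}$ steps old. Replacing $g_t$ by the reward of GAE therefore costs $\widetilde{\mathcal O}(n^{2/3})$ in total.

\medskip
The regret can be negative, because $p_n$ need not be stationary. The sample complexity statement is two-sided, and Step 2 also gives its other side.

\begin{theorem}[Sample Complexity]\label{thm:sample}
Let $\eta\le1$ and $F_{\max},\sigma_{\max}\ge1$. Then $\mathbb P(|\Rg_n|\le\epsilon)\ge1-\delta$ whenever $n\ge\max\{2,n_0,(16\ell G/\epsilon)^3\}$. Apart from the threshold $n_0$, which does not depend on $\epsilon$, the required budget is
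\[
\widetilde{\mathcal O}\left(\frac{\Phi^{3/2}S^{3/2}A^3F_{\max}^3\sigma_{\max}^3}{\eta^{15/2}\epsilon^3}\right).
\]
\end{theorem}

\subsection{The Dynamics Cannot Be Ignored}\label{sec:mixing}

To bound their tracking error $\Delta_{k+1}$, \citet{gae} apply a martingale inequality as if each class were drawn, given the past, from the stationary distribution of the current policy. This is the case when $\Pa_\pi=\one d_\pi^\top$ for all $\pi$. Then $H=1$, and Theorem~\ref{thm:regret} gives \eqref{eq:target} with a universal constant for every $n\ge2$. In general, no proof can do so.

\begin{proposition}[Necessity of a Mixing Term]\label{prop:lower}
For every $n$ there is an instance satisfying both assumptions, with $S=F_{\max}=2$ and $A=\Phi=\eta=\sigma_{\max}=1$, on which $\Rg_n>1/20$ with probability at least $3/4$.
\end{proposition}

\section{Related Works}\label{sec:related}

\mypar{Active Exploration}
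The cubic schedule and the episode recursion come from \citet{tl19}, who control tracking through the spectral gap of reversible chains. The algorithm, the objective and the bound \eqref{eq:target} studied here are due to \citet{gae}. Recent $n^{-1/3}$ guarantees for active model estimation also rest on an episode recursion \citep{gu26a,gu26b}. We know of no other proof of \eqref{eq:target}.

\mypar{Convex RL and Online Learning}
Step 1 is a form of the be-the-leader inequality \citep{kv05}. The link between Frank-Wolfe and leader-following is developed by \citet{aw17}, and for Convex RL by \citet{z21}. Optimistic Frank-Wolfe is analysed step by step in bandits by \citet{ad14} and \citet{bp17}. The closest work in technique is \citet{cheung19}, who accounts for delayed gradients and policy switches along a single trajectory. He obtains a rate $n^{-1/2}$ for a different algorithm, with adaptively ended episodes, a known concave objective and unknown dynamics. His theorem does not cover GAE, for which known dynamics and a fixed schedule allow a much shorter argument.

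\mypar{Concentration}
Combining the Poisson equation with the Azuma-Hoeffding inequality is standard for Markov chains \citep{go02} and in average-reward RL \citep{joa10}. Lemma~\ref{lem:var} is a bound of the type proved by \citet{mp09}. We obtain the constant we need from the permutation argument of \citet{h63} for U-statistics.

\section{Conclusions}

The regret guarantee of GAE follows from convexity, one martingale, and a bound on the age of the data. We close with two observations.

\mypar{Benefit of Abstraction}
Up to logarithms, the leading term of \eqref{eq:main} scales as $\Phi^{3/2}$ rather than $\Phi^{1/2}$, and does not grow with $S$, $A$ or $H$.

\mypar{Beyond the Cubic Schedule}
The exponent $1/3$ in our bound comes only from stale data. With $\tau_k=2k-1$, the data are at most $2\sqrt t$ steps old and there are at most $2\sqrt n$ episodes. The same proof then gives regret $\widetilde{\mathcal O}(n^{-1/2})$, now with $H$ in the leading term.

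\appendix

\section{List of Symbols}

\begin{tabular}{ll}
$m=\Phi S$, \ $b=\eta/\Phi$ & number of classes, smoothing per class\\
$i_t$, \ $T_t$, \ $p_t$ & class at step $t$, class counts, class frequencies\\
$g_t=-\nabla\Lo(p_t)$ & ideal reward at step $t$\\
$r_u$, \ $\pi_u$, \ $d_u$ & reward, policy and stationary distribution chosen at the cube $u$\\
$\ell=\log(2mn^2/\delta)$ & logarithmic factor, with $\ell>2$ for $n\ge2$
\end{tabular}

\section{Proofs Section \ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Rescale so that $F_{\max}=1$. True and empirical standard deviations then lie in $[0,1/2]$, which settles unvisited classes. Realize the samples of class $i$ as an i.i.d.\ sequence $X_1,X_2,\dots$ that the agent reads in order. Let $\varsigma_T$ be the empirical standard deviation of the first $T$ terms. Since $T_u(i)\le u$, it suffices to have
\[
|\varsigma_T-\sigma_i|\le\rho_T:=\sqrt{\log(2mT^2/\delta)/T}
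\qquad\text{for all } i \text{ and all } T\ge1 .
\]
This is automatic unless $\sigma_i>0$ and $\rho_T<1/2$, and the latter forces $T\ge9$. Fix such $i$ and $T$.

Let $U\in[0,1]$ be the average of $(X_j-X_k)^2$ over $j<k\le T$. Its mean is $\nu:=2\sigma_i^2$. Also $\varsigma_T^2=(1-1/T)U/2$, so $|\varsigma_T-\sqrt{U/2}|\le1/T$. Put $q:=\lfloor T/2\rfloor$. Averaging over all choices of $q$ disjoint pairs expresses $qU$ as an average of sums of $q$ independent copies of $(X_1-X_2)^2\in[0,1]$. By convexity of the exponential, for $\theta<1$,
\[
\mathbb E\,e^{\theta qU}\le\big(1+\nu(e^\theta-1)\big)^q\le e^{q\nu\theta/(1-\theta)} .
\]
For $a>0$ and $\theta=1-\sqrt{\nu/a}$, Markov's inequality gives $\mathbb P(\theta U\ge\theta a)\le e^{-q(\sqrt a-\sqrt\nu)^2}$. Using this on both sides of $\nu$ yields $\mathbb P(|\sqrt{U/2}-\sigma_i|>z)\le2e^{-2qz^2}$ for $z>0$. Hence
\[
\mathbb P\big(|\varsigma_T-\sigma_i|>\rho_T\big)
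\le2e^{-(T-1)(\rho_T-1/T)^2}
\le2e^{-T\rho_T^2+\rho_T^2+2\rho_T}
\le\frac{7\delta}{2mT^2},
\]
because $1/T<\rho_T<1/2$ and $2e^{5/4}<7$. Summing over $i$ and $T\ge9$ gives at most $7\delta/16$.
\end{proof}

\section{Proofs Section \ref{sec:analysis}}\label{app:analysis}

In a sum over $t$, the letter $u$ denotes the largest cube strictly below $t$, so step $t$ uses $\pi_u$.

\subsection{Regret Guarantee}

\begin{lemma}[Pathwise Bound]\label{lem:path}
On every trajectory, $n\Rg_n\le\sum_{t=1}^n\big(\ip{g_t}{p^*}-g_t(i_t)\big)$.
\end{lemma}
\begin{proof}
Convexity at $p_t$ gives $\Lo(p_t)-\Lo(p)\le\ip{g_t}{p-p_t}$ for every distribution $p$. Add this inequality for $p=p^*$ to $t-1$ times the one for $p=p_{t-1}$. As $tp_t-(t-1)p_{t-1}=e_{i_t}$, we get
\[
t\Lo(p_t)-(t-1)\Lo(p_{t-1})-\Lo(p^*)\le\ip{g_t}{p^*-e_{i_t}} .
\]
Now sum over $t$.
\end{proof}

We use the Azuma-Hoeffding inequality in the following form \citep[Lemma~A.7]{cl06}. If each of $n$ martingale differences lies in an interval of length $c$ determined by the past, then their sum exceeds $x>0$ with probability at most $e^{-2x^2/(nc^2)}$.

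\begin{lemma}[Tracking]\label{lem:track}
For each cube $u<n$, let $v_u$ be a vector determined by the history at time $u$, with $\|v_u\|_\infty\le B$ for a constant $B$. With probability at least $1-\delta/8$,
\[
\sum_{t=1}^n\big(\ip{v_u}{d_u}-v_u(i_t)\big)\le5HB\sqrt{n\ell}.
\]
\end{lemma}
\begin{proof}
The vectors $V_u:=Z_{\pi_u}v_u$ and $W_u:=\Pa_{\pi_u}V_u$ have entries in $[-HB,HB]$. By \eqref{eq:poisson}, the $t$-th summand equals
\[
W_u(i_t)-V_u(i_t)=\big[W_u(i_{t-1})-V_u(i_t)\big]+\big[W_u(i_t)-W_u(i_{t-1})\big].
\]
The first brackets are martingale differences with $c=2HB$. Their sum is at most $HB\sqrt{2n\ell}$, except with probability $e^{-\ell}\le\delta/8$. The second brackets telescope to at most $2HB$ in each of the $\lceil n^{1/3}\rceil\le2\sqrt n$ episodes. Finally, $\sqrt{2\ell}+4\le5\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Since $\hat\sigma_u\le F_{\max}/2$ and $\alpha_u\le F_{\max}\sqrt{2\ell}$, we always have
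\[
0\le r_u\le B:=\frac{F_{\max}\sqrt\ell}{m\,b^{3/2}} .
\]
Work on the events of Lemma~\ref{lem:var} and of Lemma~\ref{lem:track} with $v_u=r_u$. Together they fail with probability at most $5\delta/8$. Lemma~\ref{lem:var} and \eqref{eq:obj} give
\begin{equation}\label{eq:opt}
0\le r_u(i)-g_u(i)\le2\alpha_u(i)\,w(0)\le\frac{\sqrt2\,B}{\sqrt{T_u^+(i)}} .
\end{equation}
By the choice of $\pi_u$, it follows that $\ip{g_u}{p^*}\le\ip{r_u}{p^*}\le\ip{r_u}{d_u}$. Lemma~\ref{lem:path} therefore yields
\begin{equation}\label{eq:split}
n\Rg_n\le\sum_{t=1}^n2\|g_t-g_u\|_\infty
+\sum_{t=1}^n\big(r_u(i_t)-g_u(i_t)\big)
+\sum_{t=1}^n\big(\ip{r_u}{d_u}-r_u(i_t)\big).
\end{equation}
The third sum is at most $5HB\sqrt{n\ell}$. For the other two we use $t-u\le3t^{2/3}$, which follows from $u\ge(t^{1/3}-1)^3$.

\emph{First sum.} We have $\|p_t-p_u\|_\infty\le(t-u)/t\le3t^{-1/3}$, and $|w'|\le3/(4mb^{5/2})$ on $[0,\infty)$. Since $\sum_{t\le n}t^{-1/3}\le\frac32n^{2/3}$, the first sum is at most
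\[
2\sqrt2\,\sigma_{\max}\cdot\frac{3}{4mb^{5/2}}\cdot\frac92\,n^{2/3}
\le\frac{10\,\sigma_{\max}}{mb^{5/2}}\,n^{2/3}.
\]

\emph{Second sum.} Let $N:=\lfloor3n^{2/3}\rfloor$. If step $t$ is the $j$-th visit to class $i$, then $T_u(i)\ge j-N$. By \eqref{eq:opt}, each class contributes at most $\sqrt2B(N+2\sqrt n)\le8Bn^{2/3}$. The second sum is thus at most $8mBn^{2/3}$.

Dividing \eqref{eq:split} by $n$ and substituting $m=\Phi S$ and $b=\eta/\Phi$ gives \eqref{eq:main}. If $\eta\le1$ and $F_{\max},\sigma_{\max}\ge1$, then, as $\ell>2$, its three terms are at most $\ell\,Gn^{-1/3}$ times $5$, $6$ and $5(n_0/n)^{1/6}\le5H$, respectively.
\end{proof}

\subsection{Sample Complexity and Necessity of a Mixing Term}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $g^*:=-\nabla\Lo(p^*)$, so that $\|g^*\|_\infty\le B$. The vectors $d_\pi$ form a convex set (Sec.~\ref{sec:problem}), so optimality of $p^*$ gives $\ip{g^*}{d_u}\le\ip{g^*}{p^*}$. By convexity at $p^*$,
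\[
-n\Rg_n\le n\ip{g^*}{p_n-p^*}\le\sum_{t=1}^n\big(g^*(i_t)-\ip{g^*}{d_u}\big).
\]
Lemma~\ref{lem:track} with $v_u=-g^*$ bounds $-\Rg_n$ by the last term of \eqref{eq:main}. Together with the previous proof, this gives $|\Rg_n|\le16\ell\,Gn^{-1/3}\le\epsilon$, except with probability $3\delta/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take two states, one action, the identity homomorphism, and observations uniform on $\{0,2\}$. Start in the first state and switch with probability $1/(4n)$ at each step. Then $p^*=(\frac12,\frac12)$. With probability at least $3/4$ no switch occurs, in which case $p_n=(1,0)$ and $\Rg_n=\frac12+\frac1{\sqrt2}-\frac2{\sqrt3}>\frac1{20}$.
\end{proof}

\subsection{Clipping Counts State by State}\label{app:clip}

This remark is needed only if GAE computes its estimates and bonuses with $\sum_{s\in\psi^{-1}(i)}T_u^+(s)$ in place of $T_u^+(i)$, where $T_u(s)$ counts visits to the state $s$.

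For any nonempty proper $C\subset\Ss$, some state outside $C$ enters $C$ with positive probability under every action. Otherwise a deterministic policy would violate Assumption~\ref{as:erg}. Growing $C$ from $\{s\}$ shows that any strategy visits $s$ within $S$ steps with probability at least $\kappa^S$, where $\kappa$ is the least positive entry of $P$. Hence there is a cube $t_0=\mathcal O(S\kappa^{-S}\log(4S/\delta))$ by which all states have been visited, except with probability $\delta/4$.

On that event, the reward used at every cube $u\ge t_0$ is $r_u$. Bound each summand of Lemma~\ref{lem:path} with $t\le t_0$ by $B$. Treat the others as before, applying Lemma~\ref{lem:track} with $v_u=r_u$ for $u\ge t_0$ and $v_u=0$ otherwise. None of the three lemmas depends on how the policies are chosen from the history. So \eqref{eq:main} holds for $|\Rg_n|$ with probability at least $1-\delta$ and one additional term, $Bt_0/n$. Both theorems follow, with the dynamics-dependent constant and the threshold $n_0$ enlarged to absorb this term.

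\end{document}
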